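# A Short Proof of Learnability with the Strategic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic classification studies decision rules whose subjects may alter their features in order to be accepted. Lechner and Urner proposed a loss function for this setting. They showed that every class of finite VC-dimension is learnable with respect to it, though not always properly. We give a short proof of both claims. For the positive claim, we cut the sample into $5d$ blocks, where $d$ is the VC-dimension, and fit one hypothesis to each union of blocks. Some block is then fitted perfectly by a Boolean combination of the hypotheses that never saw it, since otherwise the class would label $10d$ points in $2^{5d}$ ways. Two union bounds over finite sets turn this fact into agnostic learnability. The only results we use are Sauer's lemma and Hoeffding's inequality.

## 1 Introduction

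A lender who publishes an approval rule should expect some applicants to adjust their files to it. The rule may then approve the wrong people, and it may force the right people to make pointless adjustments. The *strategic loss* of Lechner and Urner (2022) charges a classifier for both effects. It is defined through a graph that records which adjustments are feasible.

The central result of their paper (Theorem 5 in the arXiv version) has two parts. Every class of finite VC-dimension is learnable with the strategic loss, whatever the graph. However, a proper learner may not exist, even in dimension one. The second part shows why the first is difficult: uniform convergence can fail, and so can every way of choosing a single hypothesis from the class.

In this work, we prove the theorem in full, for arbitrary graphs and in the agnostic case. Earlier proofs combine hypotheses by a vote and then estimate how often the vote is wrong. We allow *every* Boolean combination of a bounded number of hypotheses. All combinations can fail on a sample only if the hypotheses cannot tell apart two points that need different labels. Finite VC-dimension limits this obstruction directly.

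### 1.1 Related work

Strategic classification was formulated as a game by Hardt et al. (2016), and Zhang and Conitzer (2021) studied PAC learning with manipulation graphs. Lechner and Urner obtain their theorem by adapting the results of Montasser, Hanneke and Srebro (2019) on adversarial perturbations. That argument inflates the sample, discretizes it using the dual VC-dimension, boosts, and sparsifies the resulting vote into a compression scheme in the manner of Moran and Yehudayoff (2016). A further reduction handles the agnostic case.

Two recent papers give much simpler proofs for the adversarial loss, and both carry over to the strategic loss. Montasser (2026) bounds the leave-one-out error of bagging by means of a second-moment bound for VC-classes. The simplest proof we know, and the closest to ours, is that of Hanneke and Shaeiri (2026). They train a hypothesis on every subsample and take a majority vote. They then fix a witness for each leave-one-out mistake, and show by two counting steps and Sauer's lemma that there are at most $60d$ such mistakes. With martingale and Rademacher arguments they go on to obtain optimal rates.

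For learnability alone, their proof can be shortened. The leave-one-out bound gives an expected loss bound by exchangeability, Markov's inequality gives a realizable learner, and the reduction of Hopkins et al. (2022) makes it agnostic. We take this shortened argument as the baseline. Our proof replaces its vote and both counting steps by the observation that one map is injective. It also needs no leave-one-out analysis and no passage from expectation to probability.

Several ingredients are borrowed. Training on all subsets and applying Sauer's lemma to witnesses comes from Hanneke and Shaeiri. Enumerating subsamples and validating comes from Hopkins et al. The union bound over classifiers that are independent of the data they fit is the argument of Littlestone and Warmuth (1986). Grouping points by the predictions of subsample-trained hypotheses is the discretization step of Montasser, Hanneke and Srebro. Indistinguishable pairs with opposite labels appear in the oracle *lower* bound of Montasser (2026). To our knowledge, the block lemma below and the resulting proof are new.

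### 1.2 Overview on contributions

**A block lemma.** Among $5d$ blocks of realizable data, one is always fitted by a Boolean combination of hypotheses trained on the others (Lemma 1). This is the only use of the VC-dimension.

**Agnostic learnability.** We derive a high-probability agnostic guarantee from the lemma by two union bounds (Theorem 1).

**Failure of proper learning.** We give a class of singletons for which the textbook no-free-lunch argument applies directly (Observation 1). It does not require gluing together a separate class for each sample size.

The theorem of Lechner and Urner states no rate, and our shortest argument uses a sample size doubly exponential in $d$. Section 3.4 discusses this cost. Complete proofs are in the appendix.

## 2 Setup

### 2.1 Basic Learning Theoretic Notions

Let $\mathcal X$ be a domain and $\mathcal H$ a nonempty class of functions $\mathcal X\to\{0,1\}$. A *sample* is a finite, possibly empty, sequence of examples in $\mathcal X\times\{0,1\}$. Given a loss function, $\mathcal L_P(h)$ is the expected loss of $h$ under a distribution $P$, and $\mathcal L_S(h)$ is its average loss on a sample $S$. We write $[k]=\{1,\dots,k\}$.

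A learner $\mathcal A$ maps samples to classifiers. It *agnostically learns* $\mathcal H$ if for all $\epsilon,\delta\in(0,1)$ there is an $n(\epsilon,\delta)$ such that, for all $n\ge n(\epsilon,\delta)$ and all $P$,
$$\Pr_{S\sim P^n}\Big[\mathcal L_P(\mathcal A(S))\le \inf_{h\in\mathcal H}\mathcal L_P(h)+\epsilon\Big]\ge 1-\delta .$$
In the *realizable case*, this is required only when some $h\in\mathcal H$ has $\mathcal L_P(h)=0$. The learner is *proper* if its output always lies in $\mathcal H$. As in the work cited above, we assume that losses and selection rules are measurable. On countable domains this is automatic.

We use two standard facts (see Shalev-Shwartz and Ben-David 2014).

- **Sauer's lemma.** If $\mathrm{VC}(\mathcal H)\le d$ and $N\ge d\ge1$, then $\mathcal H$ induces at most $(eN/d)^d$ labelings on any set of at most $N$ points.
- **Hoeffding's inequality.** The average of $v$ i.i.d. random variables in $[0,1]$ differs from its mean by more than $t$ with probability at most $2e^{-2vt^2}$.

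A *Boolean combination* of $h_1,\dots,h_M$ is a classifier $x\mapsto\varphi(h_1(x),\dots,h_M(x))$ with $\varphi:\{0,1\}^M\to\{0,1\}$. There are at most $2^{2^M}$ of them.

### 2.2 Strategic Classification

A *manipulation graph* is any directed graph on $\mathcal X$. An edge $x\to x'$ means that an individual with features $x$ can present $x'$ instead.

**Definition 1** (Lechner and Urner 2022). The *strategic loss* $\ell^\to(h,x,y)$ equals $1$ if $h(x)\ne y$, or if $h(x)=0$ and $h(x')=1$ for some edge $x\to x'$. Otherwise it equals $0$.

From now on, $\mathcal L$ refers to this loss. Put $\mathcal U(x,1)=\{x\}$ and $\mathcal U(x,0)=\{x\}\cup\{x':x\to x'\}$. Checking the two labels separately gives
$$\ell^\to(h,x,y)=0\iff h(z)=y\ \text{ for all } z\in\mathcal U(x,y). \tag{1}$$

We say that $h$ *fits* a sample $T$ if it has loss $0$ on every example of $T$. Let $T^y$ be the union of the sets $\mathcal U(x,y)$ over the examples of $T$ with label $y$. By (1), $h$ fits $T$ exactly when $h=1$ on $T^1$ and $h=0$ on $T^0$.

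## 3 Learnability with the Strategic Loss

Fix an integer $d\ge1$ with $\mathrm{VC}(\mathcal H)\le d$, and let $k=5d$.

### 3.1 Warm up: Blocks and the Realizable Case

We start with a deterministic statement, in which the sizes of the samples play no role.

**Lemma 1.** *Let $T_1,\dots,T_k$ be samples. For each $I\subseteq[k]$, let $h_I\in\mathcal H$ fit every $T_i$ with $i\in I$. Then, for some $i$, a Boolean combination of the hypotheses $h_I$ with $i\notin I$ fits $T_i$.*

To apply the lemma, fix a deterministic rule $R$ that maps each sample to a member of $\mathcal H$, and that returns one fitting the sample whenever one exists.

**Definition 2.** For a tuple of samples $T=(T_1,\dots,T_k)$ and $I\subseteq[k]$, let $T_I$ be the concatenation of the $T_j$ with $j\in I$. Let $\mathcal G_i(T)$ be the set of Boolean combinations of the $2^{k-1}$ hypotheses $R(T_I)$ with $i\notin I$.

The set $\mathcal G_i(T)$ does not depend on $T_i$. It has at most $K/k$ members, where
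$$K=k\cdot 2^{2^{2^{k-1}}}$$
depends only on $d$.

This already settles the realizable case. Draw $k$ blocks $S=(S_1,\dots,S_k)$ of $m$ examples each. Output a classifier that, for some $i$, belongs to $\mathcal G_i(S)$ and fits $S_i$. By Lemma 1, one exists almost surely. Since $\mathcal G_i(S)$ is independent of $S_i$, a union bound shows that the output has loss above $\epsilon$ with probability at most $Ke^{-\epsilon m}$.

### 3.2 An Agnostic Learner

In the agnostic case, we would like to apply the lemma to the examples on which a near-optimal hypothesis has no loss. The learner does not know which examples these are, so it tries every possibility. Given $km+v$ examples, with $m,v\geq 1$, it proceeds as follows.

1. Split the examples into blocks $S_1,\dots,S_k$ of size $m$ and a validation sample $V$ of size $v$.
2. Let $\mathcal G$ be the union of the sets $\mathcal G_i(T)$, over all $i\in[k]$ and all tuples $T$ in which each $T_j$ is a subsequence of $S_j$.
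3. Output a minimizer $\hat g$ of $\mathcal L_V$ over $\mathcal G$.

**Theorem 1.** *For every manipulation graph, distribution $P$, hypothesis $h^*\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L_P(\hat g)\le \mathcal L_P(h^*)+\frac{\ln(2K/\delta)}{m}+\sqrt{\frac{2\,\big(km+\ln(4K/\delta)\big)}{v}}. \tag{2}$$

### 3.3 Proper and Improper Learnability

For the negative claim, we use singletons indexed by bit sequences. Lechner and Urner use a similar class in their Observation 1, to show that the loss class can have large VC-dimension. We add a second point for each coordinate, so that choosing a singleton amounts to predicting every bit.

Let $\Sigma$ be the set of binary sequences with finitely many ones, and let $\mathcal X_0=(\mathbb N\times\{0,1\})\cup\Sigma$. This domain is countable, so it can be identified with a subset of $\mathbb R$. The only edges are
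$$(j,b)\to\sigma\qquad\text{for }\sigma\in\Sigma\text{ with }\sigma_j\ne b .$$
Let $\mathcal H_0=\{h_\sigma:\sigma\in\Sigma\}$, where $h_\sigma$ gives label $1$ to the point $\sigma$ and to no other point.

**Observation 1.** *The class $\mathcal H_0$ has VC-dimension $1$. For every proper learner and every $n\ge1$, there is a realizable distribution under which, given $n$ examples, the learner has strategic loss above $1/8$ with probability at least $1/7$.*

Together, Theorem 1 and Observation 1 give the result we set out to prove.

**Theorem 2** (Lechner and Urner 2022, Theorem 5). *For some manipulation graph and some class of VC-dimension $1$, no proper learner succeeds with respect to the strategic loss, even in the realizable case. For every manipulation graph, every class of finite VC-dimension is agnostically learnable with respect to the strategic loss by an improper learner.*

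### 3.4 Remarks on Generality and Sample Size

The proofs of Lemma 1 and Theorem 1 use the loss only through (1). They therefore also cover the adversarial loss, where $\mathcal U(x,0)=\mathcal U(x,1)$ is an arbitrary perturbation set.

The term $\ln K$ in (2) is doubly exponential in $d$. This is the price of allowing all Boolean combinations. If the dependence on $d$ matters, one can apply the counting argument of Hanneke and Shaeiri (2026, Section 1.1) to blocks in place of single examples. The next statement is that adaptation, and it is not needed for Theorem 2.

**Observation 2.** *With $k=25d$, Lemma 1 holds with the majority vote as the Boolean combination.*

Keeping only the majority vote in each $\mathcal G_i(T)$, the same proofs go through with $K=k=25d$. They give sample sizes $O(d\log(2d/\delta)/\epsilon)$ in the realizable case and $O(d\log(2d/\delta)/\epsilon^3)$ in the agnostic case. We do not recover the optimal rates of Hanneke and Shaeiri.

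## 4 Conclusion

We showed that learnability with the strategic loss follows from one application of Sauer's lemma, to $10d$ points, together with generalization bounds for finite classes. It would be interesting to know whether an equally direct argument gives the optimal agnostic rate.

## Appendix A: Proofs

**Lemma 1.** *Let $T_1,\dots,T_k$ be samples. For each $I\subseteq[k]$, let $h_I\in\mathcal H$ fit every $T_i$ with $i\in I$. Then, for some $i$, a Boolean combination of the hypotheses $h_I$ with $i\notin I$ fits $T_i$.*

**Proof of Lemma 1.** Write $p_i(x)=(h_I(x))_{I\not\ni i}$. Let $g_i(x)=1$ if $p_i(x)=p_i(a)$ for some $a\in T_i^1$, and let $g_i(x)=0$ otherwise. Then $g_i$ is a Boolean combination of the required kind, and it equals $1$ on $T_i^1$.

Suppose that, for every $i$, the classifier $g_i$ fails to fit $T_i$. Then for every $i$ there are points $a_i\in T_i^1$ and $b_i\in T_i^0$ with $p_i(a_i)=p_i(b_i)$. Thus $h_I(a_i)=h_I(b_i)$ when $i\notin I$. When $i\in I$, the hypothesis $h_I$ fits $T_i$, so $h_I(a_i)=1$ and $h_I(b_i)=0$. Hence
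$$I=\{i : h_I(a_i)\ne h_I(b_i)\}\qquad\text{for every } I\subseteq[k].$$
The hypotheses $h_I$ therefore label the points $a_1,b_1,\dots,a_k,b_k$ in $2^k=32^d$ different ways. Sauer's lemma allows at most $(2ek/d)^d=(10e)^d<28^d$, a contradiction. $\square$

**Theorem 1.** *For every manipulation graph, distribution $P$, hypothesis $h^*\in\mathcal H$ and $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$.*

**Proof of Theorem 1.** Let $T_j$ consist of the examples of $S_j$ on which $h^*$ has loss $0$. Since $h^*$ fits every $T_I$, so does $R(T_I)$. By Lemma 1, there are an index $i$ and a classifier $g^*\in\mathcal G_i(T)\subseteq\mathcal G$ that fits $T_i$.

Put $\alpha=\ln(2K/\delta)/m$, and call a classifier $g$ *bad* if $\mathcal L_P(g)>\mathcal L_P(h^*)+\alpha$. For a bad $g$, the set of examples on which $g$ has loss $1$ and $h^*$ has loss $0$ has probability greater than $\alpha$. If $g$ fits $T_j$, then $S_j$ avoids this set. So a fixed bad $g$ fits $T_j$ with probability at most $e^{-\alpha m}=\delta/(2K)$.

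For each $j$, the set $\mathcal G_j(T)$ is determined by the blocks other than $S_j$, because $h^*$ and $R$ are fixed. Condition on those blocks and take a union bound over its at most $K/k$ members. This shows that some bad member of $\mathcal G_j(T)$ fits $T_j$ with probability at most $\delta/(2k)$. Summing over $j$, with probability at least $1-\delta/2$ we have
$$\mathcal L_P(g^*)\le\mathcal L_P(h^*)+\alpha .$$

The set $\mathcal G$ is independent of $V$ and has at most $2^{km}K$ members. Put $t=\sqrt{(km+\ln(4K/\delta))/(2v)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every $g\in\mathcal G$ satisfies $|\mathcal L_V(g)-\mathcal L_P(g)|\le t$. When both events hold,
$$\mathcal L_P(\hat g)\le\mathcal L_V(\hat g)+t\le\mathcal L_V(g^*)+t\le\mathcal L_P(h^*)+\alpha+2t,$$
which is (2). $\square$

**Observation 1.** *The class $\mathcal H_0$ has VC-dimension $1$. For every proper learner and every $n\ge1$, there is a realizable distribution under which, given $n$ examples, the learner has strategic loss above $1/8$ with probability at least $1/7$.*

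**Proof of Observation 1.** The class shatters each point of $\Sigma$, and no member gives label $1$ to two points. So its VC-dimension is $1$.

For $\sigma\in\Sigma$, let $P_\sigma$ be uniform on the $2n$ examples $((j,\sigma_j),0)$ with $j\in[2n]$. The hypothesis $h_\tau$ has loss $1$ on $((j,b),0)$ exactly when $(j,b)\to\tau$. Therefore
$$\mathcal L_{P_\sigma}(h_\tau)=\frac{|\{j\in[2n]:\tau_j\ne\sigma_j\}|}{2n}.$$
In particular, $P_\sigma$ is realizable by $h_\sigma$.

The rest is the usual no-free-lunch argument. Choose $\sigma_1,\dots,\sigma_{2n}$ by independent fair coin flips, and set the later bits to $0$. Condition on the sample and on any randomness of the learner. The output $h_\tau$ is then fixed, while at least $n$ of the $2n$ bits are unseen and remain uniform. The expected loss is therefore at least $1/4$, and so it is at least $1/4$ for some fixed $\sigma$. For this $\sigma$, the probability $p$ of a loss above $1/8$ satisfies $1/4\le p+(1-p)/8$, which gives $p\ge1/7$. $\square$

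**Theorem 2.** *For some manipulation graph and some class of VC-dimension $1$, no proper learner succeeds with respect to the strategic loss, even in the realizable case. For every manipulation graph, every class of finite VC-dimension is agnostically learnable with respect to the strategic loss by an improper learner.*

**Proof of Theorem 2.** The first claim follows from Observation 1 with $\epsilon=\delta=1/8$.

For the second claim, given $n$ examples, run the learner of Section 3.2 with $m=\lfloor n^{1/3}\rfloor$ and $v=n-km$. For the finitely many $n$ with $m<1$ or $v<1$, output any classifier. For fixed $d$ and $\delta$, the last two terms of (2) tend to $0$ as $n\to\infty$, and they depend on neither $P$ nor the graph. Once their sum is at most $\epsilon/2$, apply Theorem 1 to an $h^*$ with $\mathcal L_P(h^*)\le\inf_{h\in\mathcal H}\mathcal L_P(h)+\epsilon/2$. $\square$

**Observation 2.** *With $k=25d$, Lemma 1 holds with the majority vote as the Boolean combination.*

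**Proof of Observation 2.** We condense the argument of Hanneke and Shaeiri. Break ties in the vote towards $1$, and suppose that the vote fails for every $i$. Then for each $i$ there are a label $y_i$ and a point $z_i\in T_i^{y_i}$ such that $h_I(z_i)\neq y_i$ for at least half of the sets $I$ not containing $i$.

Let $E_I=\{i:h_I(z_i)\ne y_i\}$. The average of $|E_I|$ over all $I\subseteq[k]$ is at least $k/4$. Since $E_I\cap I=\emptyset$, a given set $E$ equals $E_I$ for at most $2^{k-|E|}$ choices of $I$. By convexity and Sauer's lemma,
$$2^{k/4}\le 2^{-k}\sum_{I\subseteq[k]}2^{|E_I|}\le\big|\{E_I:I\subseteq[k]\}\big|\le(ek/d)^d .$$
For $k=25d$ this is false, because $2^{25/4}>76>25e$. $\square$
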